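\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\inte}{int}

\title{The Price of Simple Investment Rules in a Separable Duopoly\\ with Jumps and Fixed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stationary, separable version of Mguni's advertising duopoly. Each firm pays a fixed and a proportional cost to raise its market share, and the shares receive dependent L\'evy shocks with finite means and Brownian parts. Net profit $f$ is Lipschitz, single-peaked and lowest at $+\infty$. We ask how close to equilibrium a firm can come by watching only its own share and investing below a threshold and in at most $N$ further bands. For bounded $f$, the least errors $\Delta_N$, measured uniformly over initial states, satisfy $\sum_{N\ge0}\Delta_N\le\theta\osc(f)/\eps$. Here $\eps$ is the discount rate, $\Lambda$ is the intensity of upward jumps and $\theta=\Lambda/(\eps+\Lambda)$. Examples show that the constant $1$ in this inequality is best possible, and that for every $N$ the resulting bound on $\Delta_N$ is within a factor $8$ of the worst case. For jumps of finite variation, we also characterise the possible equilibrium investment regions that consist of a half-line and finitely many non-degenerate intervals.
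\end{abstract}

\textbf{Keywords}: \textit{Impulse control, Duopoly, Advertising, Jump-diffusion, Approximate Nash equilibrium, Band policies, Lower bounds}.

\section{Introduction}

A firm that pays a fixed cost for each advertising campaign advertises at isolated times. The simplest such policy is a threshold rule: when market share falls to a given level, restore it to a given target. Mguni \cite[Theorem 4.3]{Mg} states that a pair of threshold rules, each depending only on the firm's own share, is an equilibrium of a duopoly with jump-diffusion shocks. The shocks in that model cross over from one firm to the other, and their signs are unrestricted.

Cross-over makes upward jumps hard to exclude, since a sudden loss of customers by one firm is often a sudden gain for its rival. With upward jumps, a firm may prefer to wait at a low share and to invest at a higher one. Its investment region then contains separate bands above the threshold. This raises two quantitative questions. How much does a firm lose by using only $N$ bands? Which arrangements of bands can occur? We study both for single-peaked profits. This class allows the non-concave response to advertising found in empirical work \cite{DHM}.

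\subsection*{Background Material}

Games in which both players use impulses were analysed by Cosso \cite{Co} in the zero-sum case and by A\"id et al.\ \cite{ABCCV} in the non-zero-sum case, both for diffusions. Jumps and the advertising application are the subject of \cite{Mg}.

The closest earlier results concern $(s,S)$ inventory policies. In discrete time these are optimal for convex costs \cite{Sc} and, when demand is non-negative, for quasi-convex costs \cite{Ve}. Fleischmann and Kuik \cite{FK} allow returns of stock, the analogue of upward jumps, with convex costs. In continuous time, Benkherouf and Bensoussan \cite{BB} and Yamazaki \cite{Ya} prove optimality when the stock has only downward jumps, under a convexity condition. Christensen and Sohr \cite{CS} give sufficient conditions for two-sided L\'evy processes and the long-run average criterion. Policies with several bands are familiar in dividend problems \cite{AM}. These works identify optimal policies. They do not bound the loss from limiting the number of bands, nor do they describe all possible investment regions.

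\subsection*{Contribution}

We work with the stationary, separable model of Section \ref{s:model}. In it, the equilibrium condition for own-share rules reduces to one control problem per firm. Our main result is that, for bounded profits, the errors of the best rules with $0,1,2,\dots$ bands are summable. The bound on their sum does not depend on the fixed cost, the drift, the volatility, the downward jumps or the sizes of the upward jumps. We construct examples showing that neither its constant nor the resulting worst-case rate $1/N$ can be improved.

Our second result describes the investment region. From every interval of inaction, a chain of possible jumps must lead through such intervals to the highest one. For jumps of finite variation, this is the only restriction on a region made of a half-line and finitely many non-degenerate bands.

Several ideas have precedents. Writing an impulse control value as a potential follows Christensen \cite{Ch}. Our formula for its derivative is an envelope argument in the sense of \cite{MS}, and the variation estimate drawn from it is related to estimates for obstacle problems in \cite{BK}. Using distant values to prescribe the local shape of a solution of a non-local equation is in the spirit of \cite{DSV}.

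\subsection*{Organisation}

Sections \ref{s:model} and \ref{s:game} set out the model and the rules. Section \ref{s:main} states the results. Section \ref{s:error} proves the error bounds and Section \ref{s:shape} treats investment regions. Examples and a conclusion follow, and three technical lemmas are proved in the appendix.

\section{A Duopoly Investment Problem}\label{s:model}

Let $(L^1,L^2)$ be a L\'evy process with respect to a filtration that satisfies the usual conditions. The two coordinates may be dependent in any way, which covers the cross-over effects of \cite{Mg}. A control $u=[\tau_k,\xi_k]_{k\ge1}$ consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$ and $\mathcal F_{\tau_k}$-measurable investments $\xi_k\ge0$. It is \emph{admissible} if $\E\sum_ke^{-\eps\tau_k}(1+\xi_k)<\infty$, where $\eps>0$. When Firm $i$ uses $u$, its share and payoff are
\begin{align*}
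X^i_t&=x_i+L^i_t+\sum_k\xi_k1_{\{\tau_k\le t\}}\in\R,\\
\Pi_i&=\E\Big[\int_0^\infty e^{-\eps t}\big(h_i(X^i_t)-\beta_iX^j_t\big)dt-\sum_ke^{-\eps\tau_k}(\kappa_i+\lambda_i\xi_k)\Big],\qquad j\ne i.
\end{align*}
Here $\kappa_i>0$, $\lambda_i\ge0$ and $\beta_i\in\R$. Define the \emph{net profit} $f_i(x)=h_i(x)-\eps\lambda_ix$. By Fubini's theorem,
\begin{equation}\label{e:split}
\Pi_i=J_i(x_i;u)+\lambda_i\Big(x_i+\frac{\E L^i_1}{\eps}\Big)-\beta_i\E\int_0^\infty e^{-\eps t}X^j_t\,dt,
\end{equation}
where
\[
J_i(x_i;u)=\E\Big[\int_0^\infty e^{-\eps t}f_i(X^i_t)\,dt-\kappa_i\sum_ke^{-\eps\tau_k}\Big].
\]

The model of \cite{Mg} also has an exit time and a terminal reward. Its threshold calculation uses neither, and rests on a constant-coefficient generator and a stationary, additive ansatz. We have therefore stated the stationary problem directly. We have also replaced its linear revenue by a function $h_i$. With linear revenue the stationary problem is degenerate: either investing never pays or the value is infinite.

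\section{Description of the Game}\label{s:game}

We drop the index $i$ when discussing one firm.

\subsubsection*{Standing Assumptions}

\noindent\textbf{A.1.} The process $L$ has finite mean $\mu=\E L_1$, Gaussian coefficient $\sigma>0$ and L\'evy measure $\nu$.

\noindent\textbf{A.2.} The function $f$ is Lipschitz and non-constant. For some $m$ it is non-decreasing on $(-\infty,m]$ and non-increasing on $[m,\infty)$. Also $\lim_{x\to+\infty}f(x)=\inf f$, which may be $-\infty$.

\begin{definition}
An \emph{own-share rule}, or simply a \emph{rule}, consists of a closed set $A\subset\R$ and a Borel map $\zeta:A\to\R\setminus A$ with $\zeta(x)>x$. Whenever the share, after any shock at that instant, is at a point $x\in A$, the firm raises it to $\zeta(x)$. The resulting control must be admissible from every initial state. The bounded components of a closed set are its \emph{bands}. An \emph{$N$-band rule} is a rule for which $A$ has at most $N$ bands.
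\end{definition}

A threshold rule has $A=(-\infty,s]$ and constant $\zeta$, so it is a $0$-band rule. We count never investing as a threshold rule.

\begin{definition}
A pair of rules is a \emph{$\delta$-equilibrium} if, from every initial state, neither firm can gain more than $\delta$ by changing to any admissible control while the other keeps its rule.
\end{definition}

Let $V(x)=\sup_uJ(x;u)$. The \emph{regret} of a rule is $\sup_x[V(x)-J(x;A,\zeta)]$. A deviating firm may use all available information, but it cannot affect the share of a rival who follows a rule. By \eqref{e:split}, \emph{a pair of rules is a $\delta$-equilibrium exactly when both regrets are at most $\delta$}. Let $\Delta_N$ be the infimum of the regrets of $N$-band rules.

\subsection*{Notation}

We write $\osc f=\sup f-\inf f$ and
\[
\Lambda=\nu((0,\infty)),\qquad\theta=\frac{\Lambda}{\eps+\Lambda},\qquad a=\sup\big(\{0\}\cup\operatorname{supp}\nu\big),
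\]
with $\theta=1$ if $\Lambda=\infty$. The generator is
\[
\mathcal L\phi(x)=\tfrac12\sigma^2\phi''(x)+\mu\phi'(x)+\int\big(\phi(x+z)-\phi(x)-z\phi'(x)\big)\nu(dz),
\]
and $\A=\mathcal L-\eps$. The resolvent and the intervention operator are
\[
R\phi(x)=\E\int_0^\infty e^{-\eps t}\phi(x+L_t)\,dt,\qquad\M\phi(x)=\sup_{y\ge x}\phi(y)-\kappa.
\]
The \emph{investment region} is $K=\{V=\M V\}$. By Lemma \ref{l:value}, it is closed and bounded above, and there is a rule $(K,\zeta)$ with zero regret. An exact equilibrium in own-share rules therefore exists.

\section{Main Results}\label{s:main}

\begin{theorem}[Upper bound]\label{t:upper}
Assume A.1 and A.2, and let $f$ be bounded. Then
\begin{equation}\label{e:sum}
\sum_{N=0}^\infty\Delta_N\le\frac{\theta\osc f}{\eps}.
\end{equation}
For each $N\ge0$, some $N$-band rule with one target per component of $A$ has regret at most $\theta\osc f/(\eps(N+1))$.
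\end{theorem}

\begin{theorem}[Lower bounds]\label{t:lower}
Fix $\eps>0$ and $0<\Lambda<\infty$. Take suprema over all $(L,f,\kappa)$ satisfying A.1 and A.2 with $\nu((0,\infty))=\Lambda$ and $0\le f\le1$. Then
\[
\sup\sum_{N=0}^\infty\Delta_N\ge\frac{\theta(1-\theta)}{\eps},\qquad\text{and}\qquad\sup\Delta_N\ge\frac{\theta(1-\theta)}{2\eps(N+1)}\quad\text{for each }N\ge0.
\]
It suffices to use smooth $f$ and finitely many jump sizes.
\end{theorem}

Letting $\Lambda\to0$ shows that \eqref{e:sum} becomes false if its right side is multiplied by any constant less than $1$. For the game we obtain the following.

\begin{corollary}\label{c:game}
Let $0\le\Lambda\le\infty$. Consider the duopolies that satisfy A.1 and A.2, have $0\le f_i\le1$, and have upward jump intensities at most $\Lambda$. Let $E_N$ be the infimum of those $\delta$ for which all of them have a $\delta$-equilibrium in $N$-band rules. Then
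\[
\frac{\theta}{8\eps(N+1)}\le E_N\le\frac{\theta}{\eps(N+1)}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:upper} to both firms. For $\Lambda>0$, apply Theorem \ref{t:lower} with intensity $\min(\Lambda,\eps)$.
\end{proof}

We turn to exact equilibria. Let $C$ be a non-empty closed set that is bounded above. The components of $\R\setminus C$ are its \emph{gaps}, and $(\max C,\infty)$ is the \emph{top gap}. For distinct gaps, draw an arrow $G\to G'$ if
\[
\nu(G'-G)>0,\qquad\text{where }G'-G=\{y-x:x\in G,\ y\in G'\}.
\]
Call $C$ \emph{linked} if a finite chain of arrows leads from each other gap to the top gap. Call $C$ \emph{realisable} if, for every $\kappa>0$, some $f$ satisfying A.2 has investment region $C$ and forces $\inte C\subset A\subset C$ for every rule $(A,\zeta)$ with zero regret.

\begin{theorem}[Possible investment regions]\label{t:shape}
Fix $\eps>0$ and a process $L$ satisfying A.1.
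\begin{enumerate}
\item[(i)] For every $\kappa>0$ and every $f$ satisfying A.2, the investment region is empty or linked.
\item[(ii)] Suppose $\int|z|\,\nu(dz)<\infty$ and $d_0<c_1<d_1<\dots<c_n<d_n$. Then
\[
C=(-\infty,d_0]\cup[c_1,d_1]\cup\dots\cup[c_n,d_n]
\]
is realisable if and only if it is linked.
\end{enumerate}
\end{theorem}

Within a window shorter than the largest upward jump, no restriction on the bands or on the variation of the jumps is needed.

\begin{theorem}\label{t:any}
Fix $\eps>0$ and a process $L$ satisfying A.1 with $a>0$. Let $0\le r<a$ and $s\in\R$. Every closed set $C$ with $(-\infty,s]\subset C\subset(-\infty,s+r]$ is realisable by a smooth $f$.
\end{theorem}

This fails for every $r>a$, because $(-\infty,s]\cup[s+r-a,s+r]$ is not linked.

\section{The Error of Rules with Finitely Many Bands}\label{s:error}

\subsection*{Preliminaries}

Call a Lipschitz function $W$ \emph{regular} if $W\ge\M W$, the set $K_W=\{W=\M W\}$ is bounded above, and $W$ attains its supremum on every half-line $[x,\infty)$. Let $\zeta_W(x)$ be the smallest maximiser there. The next two lemmas are versions of standard facts (see \cite{OS}) and are proved in the appendix.

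\begin{lemma}\label{l:verify}
Let $W$ be regular. The following statements hold, also when $\sigma=0$.
\begin{enumerate}
\item[(i)] The map $\zeta_W$ is constant on each component of $K_W$, and $(A,\zeta_W)$ is a rule for every closed $A\subset K_W$.
\item[(ii)] Suppose $W=R(f+\rho)$, where $\rho$ is Borel with at most linear growth. For an admissible $u$, let $Y_k$ be the share just before the $k$th investment. Then
\begin{equation}\label{e:regret}
W(x)-J(x;u)=\E\Big[\int_0^\infty e^{-\eps t}\rho(X_t)\,dt+\sum_ke^{-\eps\tau_k}\big(W(Y_k)-W(Y_k+\xi_k)+\kappa\big)\Big].
\end{equation}
\item[(iii)] If in addition $\rho\ge0$ and $\rho=0$ outside $K_W$, then $W=V$. If also $\rho>0$ on $\inte K_W$, every rule with zero regret has $\inte K_W\subset A\subset K_W$.
\end{enumerate}
\end{lemma}

Let $T_x=\inf\{t\ge0:x+L_t\in K\}$ and $R_K\phi(x)=\E\int_0^{T_x}e^{-\eps t}\phi(x+L_t)\,dt$.

\begin{lemma}\label{l:value}
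The function $V$ is regular, $K\subset(-\infty,m]$, and $(K,\zeta_V)$ has zero regret. The process
\[
Z^x_t=e^{-\eps t}V(x+L_t)+\int_0^te^{-\eps s}f(x+L_s)\,ds
\]
is a uniformly integrable supermartingale, and it is a martingale up to $T_x$.
\end{lemma}

Both Theorem \ref{t:upper} and Theorem \ref{t:shape}(i) rest on the following formula.

\begin{lemma}\label{l:deriv}
$V'=R_Kf'$ almost everywhere.
\end{lemma}

\begin{proof}
For $y\in K$ we have $V(\zeta_V(y))-V(y)=\kappa$, so $\zeta_V(y)-y$ is bounded below by some $\delta_0>0$. If $|\delta|\le\delta_0$, the point $\zeta_V(y)$ can still be reached from $y+\delta$. Hence $V(y+\delta)\ge V(\zeta_V(y))-\kappa=V(y)$ for all $y\in K$. Lemma \ref{l:value} gives $V(x+\delta)\ge\E Z^{x+\delta}_{T_x}$ and $V(x)=\E Z^x_{T_x}$. Subtracting,
\[
V(x+\delta)-V(x)\ge\E\int_0^{T_x}e^{-\eps t}\big(f(x+\delta+L_t)-f(x+L_t)\big)dt.
\]
For $t>0$ the law of $L_t$ has a density, so $f$ is almost surely differentiable at $x+L_t$. Divide by $\delta$ and let $\delta\to0$ from each side. Dominated convergence gives the formula wherever $V$ is differentiable.
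\end{proof}

\subsection*{The upper bound}

By \eqref{e:regret}, $\rho(x)$ is the rate at which a firm loses by failing to invest at $x$. We construct $\rho$ for the value function and bound the sum of its suprema over all bands.

\begin{proof}[Proof of Theorem \ref{t:upper}]
If $K$ is empty, never investing has zero regret. Assume that $K\neq\emptyset$.

\emph{Step 1: construction of $\rho$.} Let $\hat R$, $\hat R_K$ and $\hat T_x$ be defined with $-L$ in place of $L$. Hunt's switching identity \cite[Theorem II.5]{Be} gives, for closed $K$ and non-negative Borel $\phi,\psi$,
\[
\int\psi\,R_K\phi\,dx=\int\phi\,\hat R_K\psi\,dx.
\]
Since $f$ is bounded and single-peaked, $f'$ is integrable. Define finite measures on $K$ by
\[
\pi^\pm(dy)=\int(f')^\pm(x)\,\E\big[e^{-\eps\hat T_x};\ x-L_{\hat T_x}\in dy\big]\,dx.
\]
Put $\pi=\pi^+-\pi^-$ and $F(x)=f(x)-\pi((-\infty,x])$. The strong Markov property gives $\hat R_K\psi(x)=\hat R\psi(x)-\E[e^{-\eps\hat T_x}\hat R\psi(x-L_{\hat T_x})]$. Thus, for $\psi\in C^1_c(\R)$, Lemma \ref{l:deriv} yields
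\[
\int\psi V'\,dx=\int f'\,\hat R_K\psi\,dx=\int\hat R\psi\,dF=-\int F\,\hat R(\psi')\,dx=-\int\psi'\,RF\,dx.
\]
So $V-RF$ has zero distributional derivative. It is continuous because $F$ is bounded and the resolvent has a density, and so it is constant. Therefore
\[
V=R(f+\rho),\qquad\rho(x)=\text{const}-\pi((-\infty,x]).
\]
The function $\rho$ is right-continuous, has bounded variation, and is constant on each gap of $K$.

\emph{Step 2: the sign of $\rho$.} For every stopping time $S$,
\[
V(x)-\E Z^x_S=\E\int_0^Se^{-\eps t}\rho(x+L_t)\,dt.
\]
The left side is non-negative. Take $S=t$, divide by $t$ and let $t\downarrow0$. This shows $\rho\ge0$ at continuity points, and hence everywhere. For $x\notin K$ take $S=T_x>0$. The left side is then zero and $\rho$ is constant near $x$, so $\rho(x)=0$.

\emph{Step 3: summing over bands.} Let $[c,d]$ be a band of $K$, possibly a single point. Points outside $K$ accumulate at $c$ from the left and at $d$ from the right. Hence $\rho(c-)=\rho(d)=0$, and $\rho(x)=-\pi([c,x])$ for $c\le x<d$. It follows that
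\[
\sup_{[c,d]}\rho\le\pi^-([c,d)).
\]
The intervals $[c,d)$ are disjoint subsets of $(-\infty,\max K)$.

The function $(f')^-$ vanishes almost everywhere below $m$, and $m\ge\max K$. If the path $x-L$ starts above $m$ and first enters $K$ strictly below $\max K$, it must have jumped downwards by then. On that event $\hat T_x\ge T$, where $T$ is the infimum of the times of upward jumps of $L$. Since $\E e^{-\eps T}=\theta$,
\[
\pi^-\big((-\infty,\max K)\big)\le\theta\int(f')^-dx=\theta\osc f.
\]
List the positive suprema of $\rho$ over the bands as $\bar\rho_1\ge\bar\rho_2\ge\dots$, adding zeros if the list is finite. We have shown that $\sum_k\bar\rho_k\le\theta\osc f$.

\emph{Step 4: the rule.} Let $A$ consist of the unbounded component of $K$, if there is one, and the bands that give the first $N$ entries of the list. Use the targets $\zeta_V$. In \eqref{e:regret}, every term of the sum is zero. The controlled share stays outside $A$, where $\rho\le\bar\rho_{N+1}$. So this rule has regret at most $\bar\rho_{N+1}/\eps$. Summing over $N$ gives \eqref{e:sum}, and the last claim follows from $(N+1)\bar\rho_{N+1}\le\sum_k\bar\rho_k$.
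\end{proof}

\subsection*{The lower bounds}

In our examples, profit rises by a staircase and then falls off a cliff. As the share rises, more of the possible jumps carry it over the cliff. Each new exposure creates a band, and the next step of the staircase ends it. Below, $s_k$ is approximately the loss from ignoring band $k$, and $\eta(k-j)$ is approximately the loss from merging bands $j$ and $k$.

\begin{lemma}\label{l:stairs}
Let $0<\Lambda<\infty$ and $H=1/(\eps+\Lambda)$. Let $\eta,s_1,\dots,s_n>0$ and $s_0=\infty$ satisfy
\begin{equation}\label{e:weights}
\sum_{k=1}^n(\eta+s_k)=\theta H,\qquad\min(s_j,s_k)\le\eta(k-j)\quad\text{for }0\le j<k\le n.
\end{equation}
Let $s_{(1)}\ge\dots\ge s_{(n)}$ be $s_1,\dots,s_n$ in decreasing order. For every $\delta>0$ there are data as in Theorem \ref{t:lower} with $\Delta_N\ge s_{(N+1)}-\delta$ for all $0\le N<n$.
\end{lemma}

\begin{proof}
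Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $c=8n+1$. Let $\nu$ have an atom of mass $(\eta+s_k)/H^2$ at $c-4k$, for $k=1,\dots,n$. Its total mass is $\theta/H=\Lambda$. With sums over $k=1,\dots,n$, define $f$ and $Q$ by
\begin{align*}
Hf(x)&=\Big(H-\sum s_k\Big)\chi(x-2)+\sum s_k\chi(x-4k-2)-H\chi(x-c),\\
Q(x)&=Hf(x)+\sum(\eta+s_k)\big(1-\chi(x-4k)\big).
\end{align*}
Then $f$ is smooth, satisfies A.2 and has range $[0,1]$. Fix $0<\kappa<\min\{(1-\theta)H,\delta/2\}$. Take $L=P+\sigma B$, where $P$ is compound Poisson with L\'evy measure $\nu$ and $B$ is an independent Brownian motion.

Put $H_k=H+(n-k)\eta$ and $g_k=4k+3$ for $0\le k\le n$. For $1\le k\le n$, let $b_k$ be the midpoint of $O_k=(4k+1,4k+2)$. Direct evaluation gives
\begin{equation}\label{e:levels}
Q(g_k)=H_k,\qquad Q(b_k)=H_k-s_k,\qquad\sup Q=H_0,\qquad\sup_{[y,\infty)}Q=H_k\quad\text{for }y\in O_k.
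\end{equation}

\emph{Step 1: the value for $\sigma=0$.} Let $W=\max(Q,\M Q)$. Then $\M W=\M Q$ and $W$ is regular. On $[g_n,\infty)$ we have $W(x)=Q(x)=H(1-\chi(x-c))$. Every jump from a point $x\ge2$ lands in this half-line, so
\begin{equation}\label{e:wait}
H\Big(f(x)+\int W(x+z)\,\nu(dz)\Big)=Q(x)\qquad\text{for }x\ge2.
\end{equation}
For $x\le2$ the left side of \eqref{e:wait} is at most $\theta H_0$, while $W(x)=\M W(x)=H_0-\kappa\ge\theta H_0$. Hence
\[
\rho:=(\eps+\Lambda)W-f-\int W(\cdot+z)\,\nu(dz)
\]
is non-negative and vanishes outside $K_W$. Dynkin's formula for $P$ gives $W=R(f+\rho)$. By Lemma \ref{l:verify}, $W$ is the value for $\sigma=0$.

\emph{Step 2: small $\sigma>0$.} Adding $\sigma B$ changes the payoff of each control by at most $\sigma\Lip(f)\int_0^\infty e^{-\eps t}\sqrt t\,dt$. So $V\to W$ uniformly as $\sigma\to0$. Let $S_k$ be the earlier of the first jump time and the exit time of $b_k+\sigma B$ from $O_k$. That exit time tends to infinity as $\sigma\to0$. By \eqref{e:wait} and bounded convergence,
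\[
w_k:=\E\Big[\int_0^{S_k}e^{-\eps t}f(b_k+L_t)\,dt+e^{-\eps S_k}V(b_k+L_{S_k})\Big]\longrightarrow Q(b_k).
\]
Fix $\sigma>0$ so small that $\sup|V-W|\le\delta/4$ and $w_k\le Q(b_k)+\delta/4$ for all $k$.

\emph{Step 3: counting bands.} Let $t=s_{(N+1)}$ and $\mathcal I=\{k\ge1:s_k\ge t\}$, so that $|\mathcal I|\ge N+1$. Suppose a rule $(A,\zeta)$ has regret less than $t-\delta$.

If $A$ missed $O_k$ for some $k\in\mathcal I$, the rule would not invest before $S_k$ when started at $b_k$. Its payoff would be at most $w_k\le H_k-s_k+\delta/4$. But $V(b_k)\ge H_k-\kappa-\delta/4$, so the regret would be at least $t-\delta$. We can therefore choose $y_k\in A\cap O_k$ for each $k\in\mathcal I$.

Now let $j<k$ with $j\in\mathcal I\cup\{0\}$ and $k\in\mathcal I$. If $[g_j,y_k]\subset A$, then $\zeta(g_j)>y_k$. By \eqref{e:levels}, the payoff from $g_j$ is then at most $H_k+\delta/4$, whereas $V(g_j)\ge H_j-\delta/4$. The regret would be at least $\eta(k-j)-\delta/2\ge t-\delta/2$, which is impossible.

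Since $y_j<g_j$, the points $y_k$ lie in distinct components of $A$. The case $j=0$ shows that these components are bounded below. They are bounded above because targets lie outside $A$. Thus $A$ has at least $N+1$ bands.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Note that $\theta H=\theta(1-\theta)/\eps$. For the bound on a single $\Delta_N$, take $n=N+1$ and $s_k=\eta=\theta H/(2n)$ in Lemma \ref{l:stairs}, and let $\delta\to0$.

For the sum, take $n=2^p-1$ and let $s_k/\eta$ be the largest power of two dividing $k$. Then $\min(s_j,s_k)/\eta$ divides $k-j$, which gives the inequalities in \eqref{e:weights}. Choose $\eta$ to give the equality there. As $\sum s_k=\eta p2^{p-1}$,
\[
\sum_{N<n}\Delta_N\ge\theta H\frac{p2^{p-1}}{p2^{p-1}+n}-n\delta\ge\theta H\frac p{p+2}-n\delta.
\]
Let $\delta\to0$ and then $p\to\infty$.
\end{proof}

\section{The Shape of the Investment Region}\label{s:shape}

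\begin{proof}[Proof of Theorem \ref{t:shape}(i)]
Suppose that no chain of arrows leads from a gap $G$ of $K$ to the top gap. Fix $x\in G$ and follow $x+L$ until $T_x$. It can pass directly from a gap $G'$ to another gap $G''$ only by a jump whose size lies in $G''-\overline{G'}=G''-G'$. There are countably many pairs of gaps, so almost surely each passage follows an arrow.

If the times of successive passages have a finite limit, then by quasi-left-continuity the positions at those times converge to the position at the limit. Consecutive positions are separated by points of $K$, so the limiting position is in $K$. Thus every gap visited before $T_x$ is reached from $G$ by a finite chain of arrows.

It follows that $x+L_t<\max K\le m$ for $t<T_x$. By Lemma \ref{l:deriv}, $V$ is non-decreasing on $G$. The right endpoint $c$ of $G$ belongs to $K$, so
\[
V(x)\le V(c)=\M V(c)\le\M V(x).
\]
This contradicts $x\notin K$.
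\end{proof}

For the converse statements we design the value function first and obtain $f$ from it. We use three observations. First, multiplying $f$ and $\kappa$ by the same positive number preserves the investment region and the rules with zero regret. It is therefore enough to realise a set for one $\kappa$.

Second, if $W$ has a bounded Lipschitz derivative, then $W=R(-\A W)$. This follows from Dynkin's formula for mollifications of $W$, because $L_t$ has a density.

Third, let $v\ge0$ be Lipschitz, convex on $[x-r,x+r]$ and $C^2$ near $x$. Jumps of size at most $r$ contribute non-negatively to $\mathcal Lv(x)$, so
\begin{equation}\label{e:convex}
\mathcal Lv(x)\ge\tfrac12\sigma^2v''(x)-C_r|v'(x)|-D_rv(x),
\end{equation}
where $C_r=|\mu|+\int_{|z|>r}|z|\,\nu(dz)$ and $D_r=\nu(\{|z|>r\})$.

\begin{proof}[Proof of Theorem \ref{t:shape}(ii)]
Necessity follows from (i). Let $C$ be linked, with gaps $G_k=(d_k,c_{k+1})$ for $0\le k\le n$, where $c_{n+1}=\infty$. Since the jumps have finite variation, there is a constant $b$ such that
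\[
\A v=\tfrac12\sigma^2v''+bv'+Iv-\eps v,\qquad Iv(x)=\int\big(v(x+z)-v(x)\big)\nu(dz).
\]
For Lipschitz $v$, the function $Iv$ is continuous and $|Iv|\le\Lip(v)\int|z|\,\nu(dz)$. We construct $v=-W'$.

\emph{Step 1: a positive profile on each gap.} Let $U(s)$ equal $0$ for $s\le0$, $s+s^2$ on $[0,1]$, $\frac72-\frac32(2-s)^2$ on $[1,2]$, and $\frac72$ for $s\ge2$. It is $C^1$ on $[0,\infty)$. Put $v_n(x)=U((x-d_n)/\ell)$ and $m=d_n+\ell$. On $(d_n,d_n+2\ell)$ we have $\A v_n=\sigma^2U''/(2\ell^2)+O(1/\ell)$. Beyond this interval $v_n$ is at its maximum, so $\A v_n\le-\frac72\eps$. Fix $\ell$ so small that $\A v_n\ge2\eps$ on $(d_n,m)$ and $\A v_n\le-2\eps$ almost everywhere on $(m,\infty)$.

Treat the bounded gaps in order of their distance from the top gap in the graph of arrows. Given $G_k$, choose an arrow $G_k\to G_j$ such that $v_j$ has already been defined, with $v_j>0$ on $G_j$ and $v_j=0$ elsewhere. On $G_k$ the function $Iv_j=\int v_j(\cdot+z)\,\nu(dz)$ is non-negative. It is positive somewhere, since $G_j-G_k$ meets the support of $\nu$. Hence $Iv_j\ge\omega>0$ on some interval $[x^*-2r,x^*+2r]\subset G_k$.

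Choose $\tilde v$ that is zero outside $G_k$, positive on $G_k$ and $C^2$ on $\overline{G_k}$, with
\[
\tilde v(x)=e^{\gamma(x-d_k)}-1\ \text{ on }[d_k,x^*-r],\qquad\tilde v(x)=e^{\gamma(c_{k+1}-x)}-1\ \text{ on }[x^*+r,c_{k+1}].
\]
For large $\gamma$, \eqref{e:convex} gives $\A\tilde v\ge1$ on $G_k\setminus[x^*-2r,x^*+2r]$. On the remaining interval $\A\tilde v$ is bounded. Put $v_k=t\tilde v$, with $t>0$ so small that
\[
\A v_k+Iv_j\ge\min(t,\omega/2)\ \text{ on }G_k,\qquad|Iv_k|\le\eps/(n+1)\ \text{ on }\R.
\]

Let $\bar v=\sum_kv_k$. Outside its own gap, each $v_k$ satisfies $Iv_k\ge0$. Therefore $\A\bar v$ is bounded below by a positive constant on $(-\infty,m)\setminus C$, and $\A\bar v\le-\eps$ almost everywhere on $(m,\infty)$. Moreover $\bar v=0$ and $I\bar v\ge0$ on $C$, and
\[
p_k:=\bar v'(d_k+)>0,\qquad q_k:=-\bar v'(c_k-)>0.
\]

\emph{Step 2: a negative part at the left end of each gap.} Put
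\[
e_0=1,\qquad e_k=\tfrac14\sigma^2q_k+\int_{c_k}^{d_k}I\bar v\,dx\quad(k\ge1),\qquad\alpha_k=p_k+2e_k/\sigma^2.
\]
Choose a new $r>0$ such that, for all $k$, $d_k+2r\in G_k\cap(-\infty,m)$ and $\bar v$ is convex on $[d_k,d_k+r]$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,r]$ and to $0$ on $[2r,\infty)$. For small $\ell_0,\dots,\ell_n>0$ define
\[
w_k(x)=\alpha_k\ell_k\big(1-e^{-(x-d_k)^+/\ell_k}\big)\psi(x-d_k),\qquad v=\bar v-\sum_kw_k.
\]
As $\ell_k\to0$, we have $w_k\to0$ uniformly with bounded Lipschitz constant. Hence $Iw_k\to0$ uniformly. On $(d_k,d_k+r)$, for small $\ell_k$,
\[
-\tfrac12\sigma^2w_k''-bw_k'=\alpha_ke^{-(x-d_k)/\ell_k}\Big(\frac{\sigma^2}{2\ell_k}-b\Big)\ge0.
\]
On $[d_k+r,\infty)$ the left side tends to zero uniformly. So there is $\bar\ell>0$ such that the following hold whenever all $\ell_k\le\bar\ell$:
\begin{enumerate}
\item[(a)] $\A v>0$ on $(-\infty,m)\setminus C$, and $\A v\le-\eps/2$ almost everywhere on $(m,\infty)$;
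\item[(b)] $\int_{c_k}^{d_k}|Iv-I\bar v|\,dx\le\sigma^2q_k/8$ for $k\ge1$;
\item[(c)] $v>0$ on $[d_k+r,c_{k+1})$ and $\int_{G_k}v\,dx>0$, for all $k$.
\end{enumerate}
On $[d_k,d_k+r]$ the function $v$ is convex, with $v(d_k)=0$ and $v'(d_k+)=-2e_k/\sigma^2<0$. By (c) there is $z_k\in G_k$ such that $v<0$ on $(d_k,z_k)$ and $v>0$ on $(z_k,c_{k+1})$.

The positive number $\int_{G_k}v^-dx$ depends only on $\ell_k$. It is continuous in $\ell_k$ and tends to zero with $\ell_k$. By the intermediate value theorem, we can choose the $\ell_k\le\bar\ell$ so that these $n+1$ numbers have a common value. This value is our fixed cost $\kappa$.

\emph{Step 3: the value function.} Let $W(x)=-\int_{d_0}^xv$. It is constant on each component of $C$. By (c), the levels $W(d_k)$ strictly decrease in $k$. On $G_k$, the function $W$ rises strictly to $W(d_k)+\kappa$ at $z_k$ and then falls strictly.

Hence $\M W=W(d_k)$ on the component of $C$ ending at $d_k$ and on $(d_k,z_k]$. For $x\in(z_k,c_{k+1})$ we have $\M W(x)=\max\{W(x)-\kappa,W(d_{k+1})\}<W(x)$, the second entry being absent if $k=n$. So $W$ is regular and $K_W=C$.

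\emph{Step 4: the profit function.} Put
\[
F=-\A W=\tfrac12\sigma^2v'+bv-IW+\eps W.
\]
Between the points $c_k,d_k$, this function is Lipschitz with derivative $\A v$, which equals $Iv$ on $\inte C$. It jumps up by $\sigma^2q_k/2$ at $c_k$ and down by $e_k$ at $d_k$. By (b), the definition of $e_k$ and the inequality $I\bar v\ge0$ on $C$,
\begin{align*}
F(d_k+)-F(c_k-)&=\tfrac12\sigma^2q_k+\int_{c_k}^{d_k}Iv-e_k>0,\\
F(x)-F(d_k+)&=e_k-\int_x^{d_k}Iv>0\qquad\text{for }c_k<x<d_k.
\end{align*}
Let $f$ be the continuous function that equals $F$ on the gaps, is affine on each band, and has slope $1+\sup|Iv|$ on $(-\infty,d_0]$. By (a) and the first inequality, $f$ satisfies A.2 with peak $m$. Put $\rho=F-f$, with $\rho=0$ at the points $c_k,d_k$. It vanishes on the gaps, is positive inside the bands by the second inequality, and is at least $e_0$ on $(-\infty,d_0)$. Since $W=R(f+\rho)$, Lemma \ref{l:verify}(iii) shows that $C$ is realisable.
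\end{proof}

For Theorem \ref{t:any} we need a smooth profile on the top gap. It is constructed in the appendix.

\begin{lemma}\label{l:step}
Assume A.1 and $a>0$. There are $m>0$ and a smooth non-decreasing $v$, equal to $0$ on $(-\infty,0]$ and to $1$ for large $x$, with the following properties. The function $\A v$ is non-negative on $(-\infty,0]$, positive on $(-a,m)$, negative on $(m,\infty)$ and at most $-\eps$ for large $x$. Moreover $(\A v)'(m)<0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:any}]
After translating $C$ and slightly increasing $r$, we may assume that $(-\infty,-r]\subset C\subset(-\infty,0)$ with $0<r<a$. Every closed subset of $\R$ is the zero set of a non-negative smooth function. We can therefore choose smooth functions as follows:
\begin{itemize}
\item $0\le\phi\le1$ has zero set $C$ and equals $1$ on $[0,\infty)$;
\item $\rho_0$ vanishes on $[-r,\infty)$, with $\rho_0'<0$ on $(-\infty,-r)$ and $\rho_0'=-1$ on $(-\infty,-r-1]$;
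\item $\rho_1\ge0$ is positive exactly on $(\inte C)\cap(-r-1,0)$.
\end{itemize}
With $v$ from Lemma \ref{l:step}, put
\[
W(x)=\kappa\phi(x)-\int_0^xv,\qquad\rho=\rho_0+\kappa\rho_1,\qquad f=-\A W-\rho.
\]
On $(-\infty,0]$ we have $W=\kappa\phi$ and $\M W=0$. On $[0,\infty)$ we have $\M W=W-\kappa$. So $W$ is regular and $K_W=C$. Also $\rho\ge0$ is positive exactly on $\inte C$, and
\[
f'=(\A v-\rho_0')-\kappa\big(\A(\phi')+\rho_1'\big).
\]
The first bracket is positive below $m$ and negative above $m$. It has negative derivative at $m$ and is bounded away from zero outside each neighbourhood of $m$. The second bracket and its derivative are bounded. For small $\kappa$, therefore, $f'$ changes sign exactly once, from positive to negative, and $f(x)\to-\infty$ as $x\to+\infty$. As $f'$ is bounded, A.2 holds, and Lemma \ref{l:verify}(iii) applies.
\end{proof}

\section{Examples}

\begin{example}[Jumps that transfer customers]
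Suppose that A.1 holds and that every jump of $L^1$ is matched by an opposite jump of $L^2$, and conversely. If jumps occur at all, some firm has $a>0$. For $0<r<a$, apply Theorem \ref{t:any} to
\[
C=(-\infty,0]\cup\bigcup_{k\ge1}\Big[\frac r{2k+1},\frac r{2k}\Big].
\]
This set is the closure of its interior. We obtain a smooth single-peaked profit for which that firm uses infinitely many bands in every exact equilibrium in own-share rules, however small and rare the jumps are.

By contrast, if both net profits take values in $[0,1]$ and jumps occur at total rate $\Lambda$, Theorem \ref{t:upper} gives a pair of threshold rules that is a $\Lambda/(\eps(\eps+\Lambda))$-equilibrium.
\end{example}

\begin{example}[Downward jumps also affect the shape]
Let
\[
C=(-\infty,0]\cup[1,3]\cup[4,10]\cup[11,15].
\]
If the only jump size is $10$, the arrows are $(0,1)\to(10,11)\to(15,\infty)$. No arrow leaves $(3,4)$, so $C$ is not an investment region for any profit satisfying A.2 and any fixed cost. Adding jumps of size $-3$, at any positive rate, creates the arrow $(3,4)\to(0,1)$ and makes $C$ realisable.

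Downward jumps alone create no arrow into the top gap. In that case Theorem \ref{t:shape}(i) gives the classical conclusion that a threshold rule is optimal.
\end{example}

\section{Conclusion}

In the stationary, separable duopoly with single-peaked net profits in $[0,1]$, the worst-case equilibrium error of $N$-band own-share rules is $\theta/(\eps(N+1))$ up to a factor $8$. This measures both how far the threshold description of \cite{Mg} can be from equilibrium and how much additional thresholds can improve it. We have not found the exact worst-case constant for a single $N$. We also leave open whether Theorem \ref{t:shape}(ii) holds for jumps of infinite variation.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{l:verify}]
(i) If $x<x'\le\zeta_W(x)$, then $\zeta_W(x')=\zeta_W(x)$. Hence $\zeta_W$ is non-decreasing, and it is bounded above on $K_W$ by some $\bar\zeta$. The Lipschitz function $W-\M W$ equals $\kappa$ at every target, so the targets are at a distance from $K_W$ that is bounded away from zero. In particular $\zeta_W$ is constant on components of $K_W$.

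After each investment the share must travel this distance before the next, so $\E e^{-\eps\tau_k}$ decays geometrically. The total invested by time $t$ is at most $(\bar\zeta-x-\inf_{s\le t}L_s)^+$, whose mean grows at most linearly. The control is therefore admissible.

(ii) Put $\tau_0=0$, $Y_0=x$ and $\xi_0=0$. The strong Markov property and $W=R(f+\rho)$ give
\[
\E\big[e^{-\eps\tau_k}W(Y_k+\xi_k)-e^{-\eps\tau_{k+1}}W(Y_{k+1})\big]=\E\int_{\tau_k}^{\tau_{k+1}}e^{-\eps t}(f+\rho)(X_t)\,dt,
\]
where terms at infinite times are zero. Admissibility implies that $\tau_k\to\infty$. It also implies that $e^{-\eps t}(|L_t|+\sum_{\tau_j\le t}\xi_j)$ tends to zero and has an integrable supremum. So $\E[e^{-\eps\tau_k}W(Y_k)]\to0$, and summing over $k$ gives \eqref{e:regret}.

(iii) All terms on the right of \eqref{e:regret} are non-negative, and they vanish for the rule $(K_W,\zeta_W)$. So $W=V$. Now consider any rule $(A,\zeta)$. From $x\in A\setminus K_W$, its first investment loses at least $W(x)-\M W(x)>0$. From $x\in(\inte K_W)\setminus A$, the share spends positive time where $\rho>0$. In both cases the regret is positive.
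\end{proof}

\begin{proof}[Proof of Lemma \ref{l:value}]
For Lipschitz $\phi$ that is bounded above, let
\[
\mathcal T\phi(x)=\sup_\tau\E\Big[\int_0^\tau e^{-\eps t}f(x+L_t)\,dt+e^{-\eps\tau}\M\phi(x+L_\tau)\Big],
\]
with $\tau=\infty$ allowed. The operator $\mathcal T$ is monotone and preserves the Lipschitz bound $\Lip(f)/\eps$. We use the standard theorem on optimal stopping \cite[Chapter I]{PS}: the process $e^{-\eps t}\mathcal T\phi(x+L_t)+\int_0^te^{-\eps s}f(x+L_s)\,ds$ is a uniformly integrable supermartingale, and a martingale until $x+L$ first enters $\{\mathcal T\phi=\M\phi\}$. It applies because the reward process is right-continuous, quasi-left-continuous on $[0,\infty]$, and has an integrable supremum.

Let $f^*(x)=f(x\vee m)$. This function is non-increasing and at least $f$, so $\mathcal T(Rf^*)\le Rf^*$. Also $\mathcal T(Rf)\ge Rf$. Hence the iterates $\mathcal T^n(Rf)$ increase to a Lipschitz function $W$ with $Rf\le W\le Rf^*$. By monotone convergence $W=\mathcal TW\ge\M W$.

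As $x\to\infty$, we have $W-\M W\ge Rf-Rf^*+\kappa\to\kappa$, so $K_W$ is bounded above. Since $L_t$ has full support, $W\ge Rf>(\inf f)/\eps$ everywhere, while $Rf^*(y)\to(\inf f)/\eps$ as $y\to\infty$. So $W$ attains its supremum on each half-line $[x,\infty)$, and $W$ is regular.

Apply the supermartingale property between successive investments and sum as in Lemma \ref{l:verify}(ii). This gives $J(x;u)\le W(x)$ for all admissible $u$. The martingale property gives equality for the rule $(K_W,\zeta_W)$. Hence $W=V$.

Finally, let $y\ge x>m$, and let $S>0$ be the first time at which $x+L\le m$. Given an admissible control from $y$, a firm starting at $x$ can wait until $S$, catch up by one investment, and then copy that control. Before $S$ its share lies between $m$ and the other share, so its running profit is no smaller. Thus $V(x)\ge V(y)-\kappa\E e^{-\eps S}$. Taking the supremum over $y$ gives $V(x)>\M V(x)$, so $x\notin K$.
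\end{proof}

\begin{proof}[Proof of Lemma \ref{l:step}]
Let $U$ be the distribution function whose density is proportional to $\exp(-1/(s(1-s)))$ on $(0,1)$. Then $U(1-s)=1-U(s)$ and
\[
\frac{U''(s)}{U'(s)}=\frac{1-2s}{s^2(1-s)^2}.
\]
So $U$ is convex on $(-\infty,\frac12]$, $U''\ge U'\ge U>0$ on $(0,\frac14]$, and $U'''(\frac12)<0$. Put $v(x)=U(x/\ell)$ and $r=\ell/4$. By dominated convergence, $\int\min(z^2,\ell|z|)\,\nu(dz)\to0$ as $\ell\to0$. Consequently $\ell C_r\to0$ and $\ell^2D_r\to0$. Take $\ell$ small.

For $x\le0$ we have $\A v(x)=\int v(x+z)\,\nu(dz)\ge0$, with strict inequality if $x>-a$. For $0<x\le\ell/4$, \eqref{e:convex} gives
\[
\ell^2\A v(x)\ge U''(x/\ell)\big(\tfrac12\sigma^2-\ell C_r-\ell^2(D_r+\eps)\big)>0.
\]
The same estimate applied to $1-v$ gives $\mathcal Lv\le0$ on $[3\ell/4,\infty)$, so $\A v\le-\eps v$ there.

Lastly, $\ell^2(\A v)(\ell s)\to\frac12\sigma^2U''(s)$ in $C^1([\frac14,\frac34])$. Indeed, the contribution of the jumps and its derivative in $s$ are both bounded by a constant times $\int\min(z^2,\ell|z|)\,\nu(dz)$, and the remaining error is $O(\ell)$ in $C^1$. Hence $\A v$ has exactly one zero $m$ in $[\ell/4,3\ell/4]$, and its derivative there is negative.
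\end{proof}

\end{document}
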